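# The Limits of Precomputed Partitions for Convex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately Lipschitz convex functions can be fitted on a partition chosen before the responses are seen. The ambient dimension $d$ is fixed, and the covariates lie in a bounded set whose covering numbers have exponent $s$. In the worst case over such designs, the best randomized partition into $K$ cells, with one affine function per cell, has expected squared approximation error $K^{-2/q}$, up to logarithms of the sample size. The exponent $q$ lies in $[2s/3,s)$ and equals $s(1-3^{-d/s})$ when $s$ is an integer dividing $d$. Consequently, among estimators that fit the cells separately, the best worst-case in-sample risk is $n^{-2/(2+q)}$ up to logarithms. The lower bound allows cells of any shape and any bounded number of features per cell. The upper bound is attained without knowledge of $s$, in polynomial time for fixed $d$, and extends to the generalization error of a max-affine estimator.

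## 1 INTRODUCTION

Fitting a maximum of $K$ affine functions is difficult because the assignment of data points to hyperplanes is unknown. The APCNLS estimator of Balázs (2022) avoids this search. It clusters the covariates by the farthest-point rule, fits one hyperplane per cell by a quadratic program, and returns the maximum of the hyperplanes. On data of intrinsic dimension $s$, its $K$ cells give squared approximation error $O(K^{-2/s})$, which leads to the risk bound $\tilde O(n^{-2/(2+s)})$.

The same rate is available for Lipschitz functions that are not convex, and Balázs (2022, Section 4) asks whether convexity permits $n^{-4/(4+s)}$. Within his method, the natural place to look for a gain is the clustering. Farthest-point cells are round and ignore how the mass is distributed, whereas a convex function can bend sharply only on a thin set. Better cells might exploit this, but they have to be chosen without knowing where the function bends.

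### 1.1 Contribution of the paper

This paper finds the exact exponent of the best possible clustering, for fixed $d$ and in the worst case over bounded $s$-dimensional designs. For an integer $s$ and $d=ks+b$ with $0\le b<s$, it is

$$q(s,d)=s-\Big(s-\frac{2b}{3}\Big)3^{-k}. \tag{1}$$

Theorem 4.1 constructs designs on which every precomputed partition with $K$ cells has squared error $\Omega(K^{-2/q})$, even for regression functions with two affine pieces. Theorem 4.2 gives a clustering that matches this bound, up to logarithms, for all Lipschitz convex functions. Thus the exponent of APCNLS can always be improved, but the gain available from clustering is exponentially small in $d/s$ and never reaches $4/(4+s)$. Proposition 4.3 shows, for integer $s$, that APCNLS itself does not obtain this gain.

The lower bounds concern precomputed partitions. No claim is made about the minimax rate over all estimators.

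### 1.2 Related literature

For full-dimensional designs, the minimax rate of Lipschitz convex regression is $n^{-4/(4+d)}$ (Balázs et al., 2015; Han and Wellner, 2016; Wang, 2026). Kur and Putterman (2022) nearly attain it in polynomial time for fixed $d\ge5$ and a known regular density. For general $s$-dimensional supports, the best intrinsic rate I know of is $\tilde O(n^{-2/(2+s)})$ (Balázs, 2022, 2026). Theorem 4.2 improves this exponent for all $s$ and $d$, and it also improves on $n^{-4/(4+d)}$ when $d\ge2s$.

The closest approximation result is by Bonito et al. (2026, Theorem 2.2). Under Lebesgue measure on the cube, they show that linear recovery from $K$ point values has optimal squared error of order $K^{-3/d}$. This agrees with $q(d,d)=2d/3$. Inequality (4) below uses the same idea as their interpolation between $L_1$ and $L_\infty$ errors.

Several other ideas are borrowed. Counting cells jointly in position and slope goes back to Dudley (1974), and the map used for it here is that of Minty (1962). Anisotropic covers adapted to one convex body or function are studied by Arya et al. (2012) and Mirebeau (2011). Playing a partition against a weighted family of test objects follows Chazelle and Welzl (1989). Optimizing the covariance of a Gaussian kernel is familiar from variational inference (Challis and Barber, 2013). Lemma 4.4 does this with a different penalty and proves that the resulting ellipsoids vary slowly.

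## 2 PROBLEM SETTING

Write $[n]\doteq\{1,\dots,n\}$ and $t_+\doteq\max\{t,0\}$. The Euclidean norm is $\|\cdot\|$, and $x^{(j)}$ is the $j$-th coordinate of $x$. Positive constants $c,C$ may change between occurrences and depend only on $d$ and the parameters $s,A,D$ below. The notation $\tilde O$ also hides factors $\ln^C n$.

### 2.1 Convex regression and intrinsic dimension

Let $\mathcal F$ be the class of convex $1$-Lipschitz functions on $\mathbb R^d$. The data are $y_i=f_*(x_i)+\xi_i$ for $i\in[n]$, where $f_*\in\mathcal F$, the $x_i$ are i.i.d. from $\mu$, and the $\xi_i$ are independent standard normal variables, independent of the covariates. The norm of $L_2(\mu)$ is $\|\cdot\|_\mu$. For $g\in\mathbb R^n$ put $\|g\|_n^2\doteq\frac1n\sum_ig_i^2$, identifying functions with their values on the sample.

For $0<s\le d$, call $\mathcal X\subseteq[0,1)^d$ an *$(s,A)$-set* if it meets at most $A\delta^{-s}$ half-open dyadic cubes of side $\delta$, for every $\delta\in\{1,\frac12,\frac14,\dots\}$. Balázs (2022) normalizes covering numbers by the sample radius and fixes the leading constant. Here that constant is a free parameter.

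### 2.2 Precomputed models

A *precomputed model of order $D$* consists of a partition $\mathcal P$ of $[n]$ and, for each cell $\mathcal C\in\mathcal P$, a linear space $\mathcal G_{\mathcal C}\subseteq\mathbb R^{\mathcal C}$ of dimension at most $D$. These may depend on the covariates, on $\mu$, and on independent randomness, but not on the responses. Put

$$\mathcal G\doteq\bigoplus_{\mathcal C\in\mathcal P}\mathcal G_{\mathcal C},\qquad e_n(f)\doteq\min_{g\in\mathcal G}\|f-g\|_n^2 .$$

Affine fits have order $d+1$. Polynomials of fixed degree and the cell features of Balázs (2026) also have bounded order.

A *cellwise estimator* returns some $g_n\in\mathcal G$, and its fit on a cell uses no responses from other cells. The fit may be nonlinear, constrained or penalized.

APCNLS couples its cells, so it is not cellwise. However, its piecewise-affine fit belongs to $\mathcal G$, and its max-affine output $f_n$ differs from that fit by at most the optimized slack $V_n$ at every data point. Hence $e_n(f_n)\le V_n^2$, whichever partition is used.

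### 2.3 The exponent

For real $s\in(0,d]$, define

$$q\doteq\max_{a\in[2/3,1]^d}\ \min_{t\in[0,1]}\psi(a,t),\qquad \psi(a,t)\doteq st+\sum_{j=1}^d\min\{(a_j-t)_+,\,2-2a_j\}. \tag{2}$$

In the proofs, $\epsilon$ is the target accuracy, $\epsilon^{a_j}$ are the side lengths of a cell, and $\epsilon^t$ is the scale at which the covering condition is applied.

**Lemma 2.1.** *It holds that $2s/3\le q<s$. For integer $s$, the value of $q$ is given by (1).*

The proof is in Appendix A.1.

## 3 THE PROPOSED ALGORITHM

A *frame* is a tuple $B=(z,v_1,\dots,v_d)$ of vectors in $\mathbb R^d$. Its body and its cost are

$$\Diamond_B\doteq z+\operatorname{conv}\{\pm v_1,\dots,\pm v_d\},\qquad c_B(f)\doteq\sum_{j=1}^d\|v_j\|\,\Delta_{v_j}f(z), \tag{3}$$

where $\Delta_vf(z)\doteq f(z+v)+f(z-v)-2f(z)$.

Let $\ell$ be a supporting affine function of $f\in\mathcal F$ at $z$. Then $f-\ell$ is nonnegative, convex and $2$-Lipschitz. At $z\pm v_j$ it is at most $\Delta_{v_j}f(z)$, which is at most $2\|v_j\|$. Its square is therefore at most $2c_B(f)$ on $\Diamond_B$, and for every $x$,

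$$|f(x)-\ell(x)|^2\le4c_B(f)+8\operatorname{dist}^2(x,\Diamond_B). \tag{4}$$

The benefit of (4) is that it bounds a squared error by a *linear* functional of $f$.

Consider all frames whose vectors lie in $n^{-1}\mathbb Z^d\cap[-2,2]^d$. Say that $B$ *serves* $i$ if $\operatorname{dist}(x_i,\Diamond_B)\le\sqrt d/n$. Given a price $\tau>0$ per cell, consider the convex program

$$\begin{aligned}\min_{w,p}\quad&\tau\sum_Bw_B+\sup_{f\in\mathcal F}\frac1n\sum_{i,B}p_{iB}\,c_B(f)\\ \text{subject to}\quad&\sum_Bp_{iB}=1,\quad 0\le p_{iB}\le w_B\le1,\quad p_{iB}=0\text{ unless }B\text{ serves }i.\end{aligned} \tag{5}$$

**Algorithm 1** (input: the data and $\tau$)

1. Find a feasible $(w,p)$ whose objective in (5) is within $1/n$ of the optimum.
2. Draw independent standard exponential variables $E_B$. Assign each $i$ to the frame minimizing $E_B/p_{iB}$. The nonempty groups form $\mathcal P$.
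3. Compute $g_n$ by affine least squares on each cell.
4. Return $g_n$ and a max-affine function $f_n\in\operatorname{argmin}_{f\in\mathcal F}\|f-g_n\|_n$.

Steps 1 and 2 use only the covariates. Step 2 is the exponential-clock rounding of Buchbinder et al. (2013).

The values of functions in $\mathcal F$ on a finite set are characterized by subgradient inequalities and norm constraints (Boyd and Vandenberghe, 2004, Section 6.5.5). Hence the supremum in (5) and Step 4 are second-order cone programs, and Step 4 has a solution with $n$ hyperplanes. The ellipsoid method solves (5) to the required accuracy in time $n^{O(d^2)}$. The algorithm is meant to establish attainability and is not proposed for practical use.

## 4 THEORETICAL GUARANTEES

A *hinge* is a function $x\mapsto(x^{(j)}-t)_+$.

**Theorem 4.1** (lower bound). *Fix $d$, $s\in(0,d]$ and $D$.*

*(a) For every integer $K\ge2$ there is a uniform distribution $\mu$ on a finite $(s,2)$-set with the following property. If $n\ge CK\ln K$, then for every precomputed model of order $D$ with $\mathbb E|\mathcal P|\le K$ there is a hinge $f_*$ such that*

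$$\mathbb E\,e_n(f_*)\ge cK^{-2/q}.$$

*For the same $f_*$, every estimator $f_n$ satisfies $\mathbb E\big[\|f_n-f_*\|_\mu^2+e_n(f_n)\big]\ge cK^{-2/q}$.*

*(b) For every $n\ge C$ there is a distribution $\mu$ on an $(s,2)$-set such that every cellwise estimator of order $D$ satisfies*

$$\sup_{f_*\in\mathcal F}\mathbb E\|g_n-f_*\|_n^2\ge c\,n^{-2/(2+q)}.$$

**Theorem 4.2** (upper bound). *Let $\mu$ be concentrated on an $(s,A)$-set, $n\ge2$ and $\tau\in[1/n,1]$. The affine model of Algorithm 1 satisfies*

$$\mathbb E|\mathcal P|=\tilde O\big(\tau^{-q/(2+q)}\big),\qquad\sup_{f\in\mathcal F}\mathbb E\,e_n(f)=\tilde O\big(\tau^{2/(2+q)}\big).$$

*With $\tau=1/n$, a choice that requires neither $s$ nor $A$,*

$$\sup_{f_*\in\mathcal F}\mathbb E\big[\|g_n-f_*\|_n^2+\|f_n-f_*\|_\mu^2\big]=\tilde O\big(n^{-2/(2+q)}\big).$$

The analysis of APCNLS bounds both its squared error and $V_n^2$ by $\tilde O(K/n)$, where $K$ is a deterministic bound on the number of cells. By Theorem 4.1(a), no replacement for the clustering step can give an expected guarantee of this form with an exponent better than $2/(2+q)$. For a general partition, the theorem does not exclude an accurate max-affine output with a large slack. For farthest-point partitions, the next result excludes that as well.

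**Proposition 4.3.** *Let $s\in[d]$ and $A_0\doteq2\cdot5^d+2$. For every integer $K\ge2$ there is a distribution on an $(s,A_0)$-set such that the following holds for $n\ge CK\ln K$. Run farthest-point clustering without using the responses, and stop with at most $K$ cells. If $f_n$ depends on the responses only through the cell sums $\sum_{i\in\mathcal C}y_i$ and $\sum_{i\in\mathcal C}y_ix_i$, then*

$$\sup_{f_*\in\mathcal F}\mathbb E\|f_n-f_*\|_\mu^2\ge cK^{-2/s}.$$

*In particular, APCNLS has worst-case risk $\Omega(n^{-2/(2+s)})$ over $(s,A_0)$-sets, provided its choice among minimizers makes no further use of the responses.*

### 4.1 Proof of Theorem 4.1

**The design.** Let $\epsilon\doteq2^{-J}$, where $J$ is the least positive integer for which $N\doteq\lfloor4^{-d}\epsilon^{-q}\rfloor\ge16D^dK$. Then $N\le CK$ and $\epsilon\ge cK^{-1/q}$.

Round each coordinate of a maximizer in (2) up to a multiple of $1/J$, and call the result $a$. Since $\psi$ is $2$-Lipschitz in each $a_j$, we have $\psi(a,t)\ge q-2d/J$ for all $t\in[0,1]$. Define

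$$r_j\doteq\epsilon^{a_j},\qquad m_j\doteq(r_j/\epsilon)^2,\qquad\mathcal Z\doteq\prod_{j=1}^d\{0,r_j,\dots,(m_j-1)r_j\}.$$

Both $r_j$ and $m_j$ are powers of two, and $m_jr_j\le1$. Every dyadic cube of side $\delta$ that meets $\mathcal Z$ therefore contains exactly

$$\lambda(\delta)\doteq\prod_j\min\{m_j,\max\{1,\delta/r_j\}\}$$

of its points. For $\delta=\epsilon^t$ with $t\in[0,1]$, we get $\delta^{-s}\lambda(\delta)=\epsilon^{-\psi(a,t)}\ge N$. For $\delta<\epsilon$, the bound $\delta^{-s}\lambda(\delta)\ge N$ follows from $q<s$. In particular $|\mathcal Z|\ge N$.

List $\mathcal Z$ in depth-first order of the dyadic tree, so that the points of each cube are consecutive. Let $\mathcal X$ consist of the first $N$ points. It meets $\lceil N/\lambda(\delta)\rceil\le2\delta^{-s}$ cubes of side $\delta$, so it is an $(s,2)$-set. Let $\mu$ be uniform on $\mathcal X$.

**Splitting the cells into small groups.** Let $\Omega$ be the event that $|\mathcal P|\le4K$ and that no point is sampled more than $2n/N$ times. The Markov and Chernoff bounds give $\mathbb P(\Omega)\ge\frac34-Ne^{-n/(3N)}\ge\frac12$.

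If the covariates in a cell take more than $D^d$ distinct values, then some coordinate takes at least $D+1$ values there. Remove from the cell a *group* of $D+1$ indices whose covariates differ pairwise in that coordinate. Repeat until at most $D^d$ distinct covariates remain in each cell. On $\Omega$, at most $4K\cdot D^d\cdot2n/N\le n/2$ indices remain. Hence there are at least $n/(2D+2)$ disjoint groups.

**Every group contributes error.** Put $h_{j,l}(x)\doteq(x^{(j)}-lr_j)_+$. Draw a random hinge $f$, independently of everything else, by choosing $j$ uniformly in $[d]$ and then $l$ uniformly in $\{-1,\dots,m_j\}$.

Fix a group $I$ and its coordinate $j$. The restriction of $\mathcal G$ to $I$ has dimension at most $D$, so it is orthogonal to some unit vector $u\in\mathbb R^I$. For all $g\in\mathcal G$,

$$\sum_{i\in I}|f(x_i)-g_i|^2\ge\Big(\sum_{i\in I}u_if(x_i)\Big)^2. \tag{6}$$

Let $\beta_l\doteq\sum_{i\in I}u_ih_{j,l}(x_i)$. On $\mathcal Z$, the function $h_{j,l-1}-2h_{j,l}+h_{j,l+1}$ equals $r_j\mathbb I\{x^{(j)}=lr_j\}$. Since the $j$-th coordinates within $I$ are distinct,

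$$r_j^2=\sum_{l=0}^{m_j-1}(\beta_{l-1}-2\beta_l+\beta_{l+1})^2\le16\sum_{l=-1}^{m_j}\beta_l^2 .$$

The right side of (6) thus has mean at least $r_j^2/(16d(m_j+2))\ge\epsilon^2/(48d)$ over the random hinge. Summing over the groups shows that some fixed hinge $f_*$ satisfies

$$\mathbb E\big[\mathbb I_\Omega\,e_n(f_*)\big]\ge\frac{\epsilon^2}{192\,d(D+1)}.$$

On $\Omega$ we have $\|\cdot\|_n^2\le2\|\cdot\|_\mu^2$ for functions on $\mathcal X$, and hence $e_n(f_*)\le4\|f_n-f_*\|_\mu^2+2e_n(f_n)$. This proves (a).

For (b), take $K\doteq\lceil n^{q/(2+q)}\rceil$. If $\mathbb E|\mathcal P|\le K$, apply (a). Otherwise let $f_*$ be a constant with a standard normal prior. Given the responses in a cell $\mathcal C$, its posterior variance is $1/(1+|\mathcal C|)$. The Bayes risk of a cellwise estimator is therefore at least

$$\frac1n\,\mathbb E\sum_{\mathcal C\in\mathcal P}\frac{|\mathcal C|}{1+|\mathcal C|}\ge\frac K{2n}.\qquad\square$$

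### 4.2 Proof of Theorem 4.2

Because the cost is linear in $f$, minimax duality reduces (5) to covering the design for one function at a time. The shapes used in this cover come from the next lemma, which is proved in Appendix A.2.

**Lemma 4.4.** *Let $F\in\mathcal F$ and $\epsilon\in(0,1/2]$. There are a number $1\le\Gamma\le C\ln^C(2/\epsilon)$, a smooth convex function $U$, and positive definite matrices $S(x)$ with the following properties. Put $\theta\doteq1/(2\Gamma)$, $\|v\|_x\doteq\|S(x)^{-1}v\|$ and $\mathcal E(x,\rho)\doteq\{y:\|y-x\|_x\le\rho\}$. For every $x\in\mathbb R^d$:*

*(i) the eigenvalues of $S(x)$ lie in $[\epsilon/\sqrt2,\epsilon^{2/3}]$;*

*(ii) $\|\nabla U(x)-x\|\le1$ and $\nabla^2U(x)\succeq\Gamma^{-1}\epsilon^2S(x)^{-3}$;*

*(iii) $\frac12S(x)^2\preceq S(y)^2\preceq2S(x)^2$ for all $y\in\mathcal E(x,\theta)$;*

*(iv) $\mathcal E(x,\theta)\subseteq\Diamond_B$ for a frame with $c_B(F)\le C\epsilon^2$, $\|z-x\|\le1$ and all $\|v_j\|\le1$.*

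**Lemma 4.5.** *Let $\mathcal X$ be an $(s,A)$-set, $F\in\mathcal F$ and $\epsilon\in(0,1/2]$. Then $\mathcal X$ is covered by the bodies of at most $\bar K(\epsilon)\doteq C\epsilon^{-q}\ln^C(2/\epsilon)$ frames, each with vectors in $[-2,2]^d$ and cost $c_B(F)\le C\epsilon^2$.*

*Proof.* Choose a maximal family of points $z_k\in\mathcal X$ for which the ellipsoids $\mathcal E(z_k,\theta/3)$ are disjoint. It is finite by (i). For $x\in\mathcal X$, the ellipsoid $\mathcal E(x,\theta/3)$ meets some $\mathcal E(z_k,\theta/3)$. Applying (iii) twice at a common point gives $\|\cdot\|_{z_k}\le2\|\cdot\|_x$, and so $x\in\mathcal E(z_k,\theta)$. By (iv), it remains to count the $z_k$.

Classify the $z_k$ by the dyadic sizes of the ordered eigenvalues $r_1,\dots,r_d$ of $S(z_k)$. There are at most $C\ln^d(2/\epsilon)$ classes. Fix one. By (i), there is $a\in[2/3,1]^d$ such that each $r_j$ is within a constant factor of $\epsilon^{a_j}$ throughout the class. Choose $t\in[0,1]$ with $\psi(a,t)\le q$, and a dyadic $\delta\in(\epsilon^t/2,\epsilon^t]$.

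Consider the points of this class in one dyadic cube of side $\delta$. The sets

$$R_k\doteq\mathcal E(z_k,\theta/3)\cap\{y:\|y-z_k\|\le\delta\}$$

are disjoint, and each has volume at least $c\Gamma^{-d}\prod_j\min\{r_j,\delta\}$. The map $\Phi(y)\doteq y/\delta+\nabla U(y)$ is injective because $U$ is convex. By (ii), it sends $\bigcup_kR_k$ into a set of diameter at most $C$. By (ii) and (iii), its Jacobian determinant on $R_k$ is at least $c\Gamma^{-d}\prod_j(\delta^{-1}+\epsilon^2r_j^{-3})$.

For $r\ge\epsilon/\sqrt2$, checking the cases $r\le\delta$ and $r>\delta$ gives

$$\min\{r,\delta\}\Big(\frac1\delta+\frac{\epsilon^2}{r^3}\Big)\ge\max\Big\{\min\Big\{\frac r\delta,1\Big\},\frac{\epsilon^2}{2r^2}\Big\}.$$

Each of the disjoint images $\Phi(R_k)$ therefore has volume at least $c\Gamma^{-2d}\epsilon^{\psi(a,t)-st}$. So the cube contains at most $C\Gamma^{2d}\epsilon^{st-q}$ points of the class. At most $C\epsilon^{-st}$ such cubes meet $\mathcal X$. Summing over cubes and classes proves the claim. $\square$

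Now set $\epsilon\doteq\frac12\tau^{1/(2+q)}$, so that $1/n\le4\epsilon^2$. For a fixed $F\in\mathcal F$, round the vectors of the frames of Lemma 4.5 to the nearest points of $n^{-1}\mathbb Z^d$. Each vertex moves by at most $\sqrt d/n$, and each cost changes by at most $C/n$. Every index is therefore served by a rounded frame of cost at most $C\epsilon^2$. This gives a feasible point of (5) whose objective against $F$ is at most $\tau\bar K(\epsilon)+C\epsilon^2=\tilde O(\epsilon^2)$.

The feasible set of (5) is a compact polytope. The vectors $(c_B(f))_B$ with $f\in\mathcal F$ form a compact convex set. The objective is affine in each of the two arguments, so the minimax theorem allows the minimum and supremum to be exchanged. The solution found in Step 1 thus satisfies

$$\tau\sum_Bw_B+\sup_{f\in\mathcal F}\frac1n\sum_{i,B}p_{iB}c_B(f)=\tilde O(\epsilon^2). \tag{7}$$

Step 2 assigns $i$ to $B$ with probability exactly $p_{iB}$. Hence (4) and (7) give $\mathbb E\,e_n(f)=\tilde O(\epsilon^2)$ for every $f\in\mathcal F$.

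The variable $\min_BE_B/p_{iB}$ is standard exponential, so the expected number of indices for which it exceeds $\ln n$ is one. Every other index is assigned to a frame with $E_B\le w_B\ln n$. Therefore

$$\mathbb E|\mathcal P|\le1+\ln(n)\sum_Bw_B=\tilde O(\epsilon^2/\tau).$$

Finally, let $\tau=1/n$. Step 3 is an orthogonal projection onto a space that is independent of the noise. Step 4 is a projection onto a closed convex set containing $f_*$. So

$$\mathbb E\|f_n-f_*\|_n^2\le\mathbb E\|g_n-f_*\|_n^2\le\mathbb E\,e_n(f_*)+\frac{(d+1)\,\mathbb E|\mathcal P|}n=\tilde O(\epsilon^2). \tag{8}$$

Appendix A.3 transfers the bound on $f_n$ to $\|\cdot\|_\mu$. $\square$

### 4.3 Proof of Proposition 4.3

Let $h$ be the largest power of two with $h^{-s}>K$. Put $M\doteq2\cdot5^d+1$ and $\rho\doteq h/(M+1)$. Give half of the mass uniformly to the grid $(h\mathbb Z\cap[0,1))^s\times\{0\}^{d-s}$, and half uniformly to the points $z_l\doteq(l\rho,0,\dots,0)$ for $l\in[M]$. The support is an $(s,M+1)$-set. With probability at least $1/2$ every grid point is sampled. The rest of the argument, including the bound on the number of cells, is needed only on this event.

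Two grid points share a center, so the covering radius $r$ of the clustering is at least $h/2$. Farthest-point centers are $r$-separated (Gonzalez, 1985). The center of any cell containing some $z_l$ lies within $2r$ of $(h/2,0,\dots,0)$. Comparing volumes shows that there are at most $5^d$ such cells.

Let $h_l(x)\doteq(x^{(1)}-l\rho)_+$. For $\omega$ uniform on the unit sphere of $\mathbb R^M$, put

$$f_\omega\doteq\frac1{8(M+2)}\Big[4\sum_{l=0}^{M+1}h_l+\sum_{l=1}^M\omega_l(h_{l-1}-2h_l+h_{l+1})\Big].$$

Each hinge has a coefficient in $[0,1/(M+2)]$, so $f_\omega\in\mathcal F$. On the support, $\omega_l$ affects only the value at $z_l$, which it shifts by $\rho\omega_l/(8M+16)$.

Given the covariates and the partition, the cell sums depend on $\omega$ through at most $2\cdot5^d<M$ linear forms. Let $u$ be a unit vector in their common kernel. The reflection $\omega\mapsto\omega-2\langle u,\omega\rangle u$ preserves both the prior and the cell sums. Any estimate of $\omega$ based on these sums therefore has mean squared error at least $\mathbb E\langle u,\omega\rangle^2=1/M$. Since each $z_l$ has mass $1/(2M)$, the risk is at least $c\rho^2\ge cK^{-2/s}$.

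Up to an additive constant, the APCNLS objective depends on the responses only through the cell sums. Its clustering continues past $k$ cells only if $k$ times the squared sample radius is less than $n$ times the largest squared cell diameter. On the event above, the sample radius is at least $1/4$. Separation of the centers and the covering condition bound the cell diameters by $Ck^{-1/s}$, with $C$ independent of $K$. So APCNLS uses at most $C_0n^{s/(2+s)}$ cells, with $C_0$ independent of $K$. Taking $K=\lceil C_0n^{s/(2+s)}\rceil$ proves the last claim. $\square$

### 4.4 Measurement noise

The scale chosen in Lemma 4.5 satisfies $st\le\psi(a,t)\le q$, so the covering condition is used only for $\delta\ge\epsilon^{q/s}/2$. The risk bound of Theorem 4.2 therefore remains valid for covariates in $[0,1)^d$ that lie within distance $n^{-q/(s(2+q))}$ of an $(s,A)$-set. Because $q<s$, this tolerance exceeds the scale $n^{-1/(2+s)}$ of the APCNLS cells.

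## 5 EXAMPLES

The simplest hard design is a comb. Let $s=1$, $d=2$ and $\epsilon=m^{-9}$, with $m$ a power of two. The grid $\mathcal Z$ then consists of $m^6$ equally spaced teeth of length $m^{-6}$, each carrying $m^2$ points. The comb has total length at most two. Yet squared error of order $\epsilon^2$, with a small enough constant, requires order $\epsilon^{-8/9}$ precomputed cells. On a segment, order $\epsilon^{-2/3}$ cells suffice. Each additional ambient dimension allows another generation of teeth, which divides the gap $s-q$ by three.

The table lists the exponent $\alpha$ in the rate $n^{-\alpha}$. The last three rows use the dimension pairs from the experiments of Balázs (2022). The entries are worst-case exponents for those dimensions and do not describe his particular distributions.

| $(s,d)$ | $q$ | APCNLS | Best precomputed partition | $4/(4+s)$ |
|---|---|---|---|---|
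| $(1,2)$ | $8/9$ | 0.666667 | 0.692308 | 0.800000 |
| $(1,10)$ | $1-3^{-10}$ | 0.666667 | 0.666670 | 0.800000 |
| $(3,10)$ | $236/81$ | 0.400000 | 0.407035 | 0.571429 |
| $(10,10)$ | $20/3$ | 0.166667 | 0.230769 | 0.285714 |

## 6 CONCLUSIONS

For fixed $d$ and worst-case $s$-dimensional designs, the exponent $q(s,d)$ governs both the approximation error of precomputed partitions and the in-sample risk of cellwise estimators. Convexity always improves on the Lipschitz exponent, but for these methods the improvement decays geometrically in $d/s$. It remains open whether the logarithmic factors can be removed, and whether an optimal partition can be computed at a cost comparable to that of farthest-point clustering.

## A Remaining proofs

### A.1 Proof of Lemma 2.1

Taking all $a_j=2/3$ gives $\psi(a,t)=st+d(2/3-t)_+\ge2s/3$. The maximum in (2) is attained by continuity. At a maximizer, choose $t<1$ larger than every $a_j$ that is below $1$. Then $q\le\psi(a,t)=st<s$.

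Now let $s$ be an integer and $d=ks+b$. The $j$-th summand of $\psi$ is the length of $[3a_j-2,a_j]\cap[t,1]$. For each $l\in[k]$, give $s$ coordinates the value $1-3^{-l}$. Give the other $b$ coordinates the value $1-3^{-k-1}$. Almost every $t$ then lies in at most $s$ of the intervals $[3a_j-2,a_j]$, so $\psi(a,\cdot)$ is nondecreasing. Its value at zero is $\sum_j(2-2a_j)$, which equals the right side of (1).

For the converse, take a maximizer and sort $u_j\doteq1-a_j$ in decreasing order. Let block $0$ contain the first $b$ entries, and let blocks $1,\dots,k$ contain $s$ consecutive entries each. Write $\sigma_l$ for the sum of block $l$, and put

$$R_l\doteq s-q+2\sum_{m>l}\sigma_m.$$

For $l\ge1$, evaluate $\psi$ at $t=1-v$, where $v$ is the largest entry of block $l$. Earlier blocks contribute zero, and block $l$ contributes at most $sv-\sigma_l$. Hence $q\le s-\sigma_l+2\sum_{m>l}\sigma_m$, that is, $\sigma_l\le R_l$. It follows that $R_{l-1}=R_l+2\sigma_l\le3R_l$.

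Evaluating $\psi$ at $t=0$ gives $R_0\ge s-2\sigma_0\ge s-2b/3$. Thus $s-q=R_k\ge3^{-k}(s-2b/3)$. $\square$

### A.2 Proof of Lemma 4.4

**Construction.** Let $Z$ be a standard normal vector in $\mathbb R^d$, and put

$$G(x)\doteq\mathbb EF(x+\epsilon^2Z)+\|x\|^2/2 .$$

This function is smooth, its derivatives of each order at least two are bounded, and $\|\nabla G(x)-x\|\le1$. Gaussian integration by parts gives $I\preceq\nabla^2G\preceq2\epsilon^{-2}I$. For symmetric $S\succ0$ define

$$\Psi(x,S)\doteq\mathbb EG(x+SZ)+\epsilon^2\operatorname{tr}S^{-1},\qquad U(x)\doteq\min_{S\succ0}\Psi(x,S).$$

The function $\Psi$ is smooth and jointly strongly convex. For fixed $x$, it tends to infinity as $S$ becomes singular or unbounded. So the minimizer $S(x)$ exists and is unique, and it is smooth by the implicit function theorem. The function $U$ is smooth and convex, with $\nabla U(x)=\mathbb E\nabla G(x+S(x)Z)$. This gives the first part of (ii).

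Fix $x$, and choose orthonormal coordinates in which $S\doteq S(x)=\operatorname{diag}(r_1,\dots,r_d)$. Put $H\doteq\mathbb E\nabla^2G(x+SZ)$. Integration by parts gives $\mathbb E[\nabla G(x+SZ)Z^\top]=HS$. The optimality condition for $S$ is therefore $HS+SH=2\epsilon^2S^{-2}$. Solving it entrywise yields

$$H=\epsilon^2S^{-3}. \tag{9}$$

Since $H\succeq I$, we get $r_i^3\le\epsilon^2$. Also $\epsilon^2/r_i^2=\mathbb E[Z_i\,\partial_iG(x+SZ)]\le1+r_i\le2$. This proves (i).

**Higher derivatives.** Put $g(z)\doteq G(x+Sz)$ and $\eta_i\doteq\epsilon^2/r_i$, and denote partial derivatives of $g$ by subscripts. By (9), $\mathbb Eg_{ij}(Z)=\eta_i\mathbb I\{i=j\}$. Moreover, $0\le g_{ii}\le2\epsilon^{-2}r_i^2\le2\epsilon^{-2}\eta_i$. Splitting the expectation at $\|Z\|^2=C\ln(2/\epsilon)$ gives

$$\mathbb E\big[g_{ii}(Z)(1+\|Z\|^2)\big]\le\Lambda\eta_i,\qquad\Lambda\doteq C\ln(2/\epsilon)\ge1.$$

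Define the symmetric tensors

$$T_{ijk}\doteq\mathbb Eg_{ijk}(Z)=\mathbb E[g_{ij}(Z)Z_k],\qquad Q_{ijkl}\doteq\mathbb Eg_{ijkl}(Z)=\mathbb E\big[g_{ij}(Z)(Z_kZ_l-\mathbb I\{k=l\})\big].$$

Convexity gives $|g_{ij}|\le\sqrt{g_{ii}g_{jj}}$, so the Cauchy–Schwarz inequality yields

$$|T_{ijk}|\le\Lambda\sqrt{\eta_i\eta_j},\qquad|Q_{ijkl}|\le\Lambda\sqrt{\eta_i\eta_j}. \tag{10}$$

By symmetry, *any two index positions* may be used on the right of (10). This freedom makes the estimates below independent of the ratios $r_i/r_j$.

**The second variation.** Take a direction $(Su,W)$ with $W$ symmetric. Put $M\doteq S^{-1}W$ and $Y\doteq M+M^\top$. Then $M_{ij}=\eta_iY_{ij}/(\eta_i+\eta_j)$, and $W\mapsto Y$ is a linear bijection of the symmetric matrices. The second derivative of $\Psi$ in this direction is

$$\mathcal H(u,Y)=\mathbb E\big[(u+MZ)^\top\nabla^2g(Z)(u+MZ)\big]+P,$$

where the penalty contributes

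$$P\doteq2\sum_{i,j}\eta_jM_{ij}^2=\sum_{i,j}\frac{\eta_i\eta_j}{\eta_i+\eta_j}Y_{ij}^2\ge\frac12\sum_{i,j}\min\{\eta_i,\eta_j\}Y_{ij}^2 .$$

Expanding the expectation gives

$$\mathcal H=\mathcal H_0+\sum_{i,j,k}T_{ijk}Y_{ij}u_k+\frac14\sum_{i,j,k,l}Q_{ijkl}Y_{ij}Y_{kl}, \tag{11}$$

with

$$\mathcal H_0\doteq\sum_k\eta_ku_k^2+\sum_{i,j}\eta_iM_{ij}^2+P=\sum_k\eta_ku_k^2+\sum_{i,j}\frac{\eta_i^2+\eta_i\eta_j+\eta_j^2}{2(\eta_i+\eta_j)}Y_{ij}^2 .$$

The coefficient of $Y_{ij}^2$ here lies between $\frac12\max\{\eta_i,\eta_j\}$ and $\frac34\max\{\eta_i,\eta_j\}$. Clearly $P\le\mathcal H_0$, and $P\le\mathcal H$ because $g$ is convex.

Apply (10) in the forms

$$|T_{ijk}|\le\Lambda\sqrt{\min\{\eta_i,\eta_j\}\,\eta_k},\qquad|Q_{ijkl}|\le\Lambda\sqrt{\min\{\eta_i,\eta_j\}\min\{\eta_k,\eta_l\}}.$$

They give $|\mathcal H-\mathcal H_0|\le C\Lambda\sqrt{P\mathcal H_0}\le C\Lambda\sqrt{\mathcal H\mathcal H_0}$, and hence

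$$\mathcal H\ge c\Lambda^{-2}\mathcal H_0. \tag{12}$$

Differentiating the optimality condition for $S(x)$ shows two things. The derivative $W=\partial_{Su}S(x)$ corresponds to the minimizer of $\mathcal H(u,\cdot)$, and the minimum value equals $(Su)^\top\nabla^2U(x)(Su)$. By (12), $\nabla^2U(x)\succeq c\Lambda^{-2}\epsilon^2S^{-3}$. This completes (ii) for any $\Gamma\ge C\Lambda^2$.

**Slow variation.** Regard the minimizing $Y$ as a vector with $m\doteq d(d+1)/2$ entries indexed by $i\le j$. It solves a linear system $\mathsf AY=\mathsf b$, where $\mathsf A$ is the matrix of the quadratic form $\mathcal H(0,\cdot)$. Let $\mathsf D$ be the diagonal matrix with entries $\max\{\eta_i,\eta_j\}$.

By (12), $\mathsf A\succeq c\Lambda^{-2}\mathsf D$, so $\det(\mathsf D^{-1}\mathsf A)\ge c\Lambda^{-2m}$. By (10) and (11), the entries of $\mathsf D^{-1}\mathsf A$ are at most $C\Lambda$ in absolute value, and those of $\mathsf D^{-1}\mathsf b$ are at most $C\Lambda\|u\|$. Cramer's rule then bounds the operator norm of $Y$ by $\Gamma\|u\|$, where $\Gamma\doteq C\Lambda^{3m}$. Take this constant large enough that (ii) holds and $\Gamma\ge\sqrt d$.

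With $\Sigma\doteq S^2$, we have $Y=S^{-1}(\partial_{Su}\Sigma)S^{-1}$. So for all $x$ and $v$,

$$-\Gamma\|v\|_x\,\Sigma(x)\preceq\partial_v\Sigma(x)\preceq\Gamma\|v\|_x\,\Sigma(x). \tag{13}$$

This is integrated as in the theory of self-concordance (Nesterov and Nemirovskii, 1994). Let $0<\|v\|_x\le\theta$ and $\phi(t)\doteq\|v\|_{x+tv}$. By (13), $|(\phi^2)'|\le\Gamma\phi^3$, that is, $|(1/\phi)'|\le\Gamma/2$. Since $1/\phi(0)\ge2\Gamma$, we get $\Gamma\phi(t)\le2/3<\ln2$ on $[0,1]$. Integrating (13) along the segment proves (iii).

**The frame.** Let $e_1,\dots,e_d$ be the coordinate vectors chosen above, and let $\zeta$ be uniform on the $\ell_1$ ball of radius $1/2$. Consider the frame $B\doteq(x+S\zeta,r_1e_1,\dots,r_de_d)$. Its body contains $\mathcal E(x,\theta)$, because $\sqrt d\,\theta\le1/2$.

For $|t|\le1$, the density of $\zeta+te_i$ is at most $C$ times the standard normal density. Since $g_{ii}\ge0$,

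$$\mathbb E\,\Delta_{e_i}g(\zeta)=\int_{-1}^1(1-|t|)\,\mathbb Eg_{ii}(\zeta+te_i)\,dt\le C\eta_i .$$

Some value of $\zeta$ therefore has $c_B(G)\le C\sum_ir_i\eta_i\le C\epsilon^2$. The initial smoothing changes $F$ by at most $\sqrt d\,\epsilon^2$, so $\Delta_vF\le\Delta_vG+4\sqrt d\,\epsilon^2$ everywhere. Hence $c_B(F)\le C\epsilon^2$, which proves (iv). $\square$

### A.3 The generalization error in Theorem 4.2

Let $\epsilon=\frac12n^{-1/(2+q)}$, $h\doteq f_n-f_*$ and $R\doteq4\sqrt d$. After subtracting a constant from both functions, assume $f_*(0)=0$. The function $h$ varies by at most $R/2$ on the unit cube. If $|h|$ exceeds $R$ somewhere on the cube, then $\min|h|\ge\frac12\max|h|$ there, and so $\|h\|_\mu^2\le4\|h\|_n^2$.

Otherwise $h$ belongs to the class

$$\mathcal K\doteq\{f-f_*:f\in\mathcal F,\ |f-f_*|\le R\text{ on }[0,1]^d\}.$$

By Lemma 4.5 and (4), each such $f$ is within $C\epsilon$, on $\mathcal X$, of a maximum of at most $\bar K(\epsilon)$ supporting affine functions. Their coefficients are bounded by $C$. Rounding the coefficients to multiples of $\epsilon$ shows that $\mathcal K$ has a nonrandom $C\epsilon$-net $\mathcal N\subseteq\mathcal K$ in the supremum norm on $\mathcal X$, with $\ln|\mathcal N|=\tilde O(\epsilon^{-q})$.

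For $\tilde h\in\mathcal N$ and $t>0$, the multiplicative Chernoff bound gives

$$\mathbb P\big\{\|\tilde h\|_\mu^2-2\|\tilde h\|_n^2>t\big\}\le e^{-nt/(8R^2)}.$$

Take a union bound over $\mathcal N$, integrate over $t$, and approximate $h$ by an element of the net. Together with the first case, this yields

$$\mathbb E\|h\|_\mu^2\le C\Big(\mathbb E\|h\|_n^2+\epsilon^2+\frac{1+\ln|\mathcal N|}n\Big).$$

By (8) and the choice of $\epsilon$, the right side is $\tilde O(n^{-2/(2+q)})$. $\square$
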